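# An Exact Integral Test for Sequential Mean Estimation under Moment Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_1,X_2,\dots$ be i.i.d. with mean $\mu$, and suppose only that $\mathbb E\,\phi(|X_1-\mu|)\le 1$ for every $\phi$ in a given family of convex functions. We determine how fast a sequential procedure of level $\delta$ can locate $\mu$, at all accuracies at once. Every small accuracy $r$ can be reached within $N(r)$ samples if and only if

$$\sup_P\int_0^{r_0} e^{-N(r)I_P(r)}\,\frac{dr}{r}\le\delta,$$

where $I_P(r)$ is the Kullback–Leibler cost of moving the mean of $P$ by $r$ within the constraints. The equivalence holds up to constants in general, and up to factors $1+o(1)$ under a doubling condition. For a single moment constraint we evaluate the criterion: the iterated logarithm counts only the scales since the effective variance last doubled. Its coefficient can be any number in $[0,1]$, and it can become a triple logarithm. A lightly trimmed mean attains the optimal order for every single moment constraint, without knowing the constraint.

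## 1. Introduction

Bandit algorithms and sequential tests consult an estimate of the mean at many sample sizes, and they need all of these estimates to be correct together. The basic problem is therefore to describe the functions $N$ for which one procedure, with total error probability $\delta$, reaches every accuracy $r$ within $N(r)$ samples.

### 1.1. Gaussian Observations

For unit-variance Gaussian data, one prescribed accuracy costs about $2r^{-2}\log(1/\delta)$ samples. Requiring all accuracies at once adds a term of order $r^{-2}\log\log(1/r)$ (Farrell, 1964; Robbins and Siegmund, 1974). This is the statistical form of the law of the iterated logarithm, and the attainable boundaries are described by the Kolmogorov–Petrovsky integral test.

### 1.2. Heavy-tailed Observations

Catoni (2012) matched the Gaussian fixed-sample constant under a variance bound. Bhatt et al. (2022a) extended his estimator to a bounded moment of order $1+\varepsilon$. Their sequential algorithms use a union bound over phases and pay the Gaussian iterated logarithm. They argue that it is unavoidable by appeal to the lower bound for $\varepsilon=1$.

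That lower bound uses one distribution which is hard at every accuracy, and a moment class need not contain one. This leaves open what the sequential price is, and how it depends on the moment assumption.

### 1.3. Main Contributions

(i) We prove a necessary and sufficient integral test for any countable family of convex moment constraints. Under a doubling condition it is exact in the leading constant (Theorem 3.3).

(ii) For one moment function we evaluate the test. This gives an explicit replacement for the iterated logarithm and a criterion for it to vanish (Theorem 4.1 and Corollary 4.2).

(iii) We show that one estimator, which stores $O(\log(1/\delta))$ numbers, is optimal up to constants for all single moment functions simultaneously (Theorem 5.1).

### 1.4. Overview of Previous Work

For a fixed sample size, van Parys and Zwart (2026) find the minimax error exponent for a general moment function, and they show that the constant of Bhatt et al. (2022a) is tight. Heavy-tailed confidence sequences with logarithmic or iterated-logarithmic overhead are given by Wang and Ramdas (2023), Bhatt et al. (2022b) and Whitehouse et al. (2024). Agrawal et al. (2020) obtain exact constants for a fixed instance as $\delta\to0$, a limit in which this overhead is invisible. Orabona (2026) characterizes expected stopping times of betting tests with bounded payoffs. Klass (1976) gives a universal iterated logarithm law for the sample mean under one fixed distribution.

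The closest work is Agrawal, Ram and Ramdas (2026). They prove Farrell's bound whenever a single null law is nearly closest to a whole sequence of alternatives, and they give sufficient conditions for attaining its order. For moment classes, our criterion also covers the case where no such law exists, and it identifies the constant.

Several of our tools are borrowed:

- The local exponent $I_P$ is that of Bahadur (1960), and the conditioning inequality in Lemma 3.1 is from Csiszár (1984).
- Deleting points until the sample satisfies a constraint is standard in robust estimation (Steinhardt et al., 2018).
- Our lower bound sharpens the stopping-time windows used by Chen and Li (2015) and by Agrawal, Ram and Ramdas (2026).
- Theorem 4.1 adapts the summation over scales from the Marcinkiewicz–Zygmund strong law, and the $(2/3,1/3)$ mixture from the classical proof of Pinsker's inequality.

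## 2. Key Ideas from the Gaussian Case

Consider testing $\mu=0$ against $\mu>0$ with unit-variance Gaussian data.

(`Fact 1`) Under the null, the sample mean at time $N(r)$ exceeds $r$ with probability about $e^{-N(r)r^2/2}$. A union bound over a geometric grid of accuracies gives a total error of about $\int e^{-N(r)r^2/2}\,dr/r$.

(`Fact 2`) No test does substantially better. A change of measure forces an error of this size at each accuracy. These errors occur at different stopping times under the same null law, so they add up.

(`Fact 3`) Under a moment of order $1+\varepsilon<2$, the hardest law at accuracy $r$ spends its moment on atoms of size about $r^{-1/\varepsilon}$. That law changes with $r$, and errors made under different laws do not add up.

An optimal procedure therefore needs, under each law, the error exponent of that particular law. The usual analysis of Catoni's estimator gives only the worst exponent in the class. The bound must also have no factor growing with $n$, since such a factor would hide the effect we want to measure.

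## 3. The Integral Test for Moment Classes

Let $\Phi$ be a countable family of convex functions $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. For a law $P$ with mean $\mu_P$, put

$$\|f\|_P=\inf\Big\{s>0:\int\phi(|f|/s)\,dP\le1\ \text{ for all }\phi\in\Phi\Big\}.$$

Choose units so that the constant function $1$ has norm $1$. Convexity gives three properties.

- **(N1)** The triangle inequality holds, and $\int|f|\,dP\le\|f\|_P$.
- **(N2)** The set $\{P:\|X\|_P\le s\}$ is closed under mixtures.
- **(N3)** If $a\ge1$ and $S(|X|>y)\le aP(|X|>y)$ for all $y\ge0$, then $\|X\|_S\le a\|X\|_P$.

The model is $\mathcal P=\{P:\|X-\mu_P\|_P\le1\}$, and $\mathcal P_0$ denotes its centered members. For $P\in\mathcal P_0$ define

$$I_P(r)=\inf\{\mathrm{KL}(Q\|P):\|X\|_Q\le1,\ \mu_Q\ge r\},\qquad I(r)=\inf_{P\in\mathcal P_0}I_P(r).$$

By (N2), both functions are convex and vanish at $0$. Hence $I_P(r)/r$ and $I(r)/r$ are nondecreasing. Laws on $\{-1,1\}$ show that $I(r)\le r^2$ for $r\le1$.

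We assume $I(r)>0$ for $r>0$, since otherwise Wald's bound (8) below rules out every test. The model is *regular* if $I(2r)\le DI(r)$ for some $D$ and all $r\le1/2$. In that case convexity gives

$$I((1-\eta)r)\ge(1-D\eta)I(r).\tag{1}$$

Write $P^s$ for the law of $X/s$ under $P$. We identify a subsample with its empirical law $S$. The positive constants $C,c$ depend only on $\Phi$ and the slack parameters $\eta,\gamma$, and may change between lines.

**Lemma 3.1.** *Let $P\in\mathcal P_0$, $s\ge1$, $r>0$, $0<\gamma\le1/2$ and $0\le k\le\gamma n$. The probability that some subsample $S$ of at least $n-k$ of the $n$ observations satisfies*

$$\|X\|_S\le s\quad\text{and}\quad\mu_S\ge sr/(1-\gamma)^2$$

*is at most $\gamma^{-k}\exp(-nI_{P^s}(r))$.*

A union bound over subsamples would cost $\binom nk$. The lemma replaces this by $\gamma^{-k}$, which does not involve $n$. It suggests the following estimator.

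**Algorithm 1** (Minimal trimming, with parameter $0<\gamma\le1/10$).

1. Call a run $S$ of consecutive order statistics *admissible* if $\|X-\mu_S\|_S\le1+2\gamma$. Single points are admissible.
2. Let $\widehat S_n$ be the leftmost admissible run of maximal length.
3. Output its mean $\widehat\mu_n$ and the number $\widehat k_n$ of deleted observations.

**Proposition 3.2.** *Let $P\in\mathcal P_0$, $P'=P^{1+3\gamma}$ and $\beta=(1+3\gamma)/(1-\gamma)^2$. For all $n\ge1$, $k\ge0$ and $r>0$,*

$$\mathbb P(\widehat k_n>k)\le Ce^{-ck},\tag{2}$$

$$\mathbb P(\widehat k_n\le k,\ \widehat\mu_n\ge\beta r)\le\gamma^{-k}e^{-nI_{P'}(r)}+Ce^{-cn},\tag{3}$$

$$\mathbb P(\widehat\mu_n\ge\beta r)\le Ce^{-cn\min\{1,\,I_{P'}(r)\}}.\tag{4}$$

*The same bounds hold for $-\widehat\mu_n$, with $P'$ replaced by its reflection.*

A *test* is a possibly randomized stopping time $\tau$, together with an event $\mathcal R\subset\{\tau<\infty\}$ determined at time $\tau$, on which it declares $\mu>0$. A *profile* is a Borel function $N:(0,r_0]\to[1,\infty)$. It is *attainable at level $\delta$* if some test satisfies, for all $P\in\mathcal P$,

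$$\begin{aligned}&\mathbb P_P(\mathcal R)\le\delta&&\text{if }\mu_P<0,\\&\mathbb P_P(\mathcal R)\ge1-\delta\ \text{ and }\ \mathbb E_P\tau\le N(\mu_P)&&\text{if }0<\mu_P\le r_0.\end{aligned}\tag{5}$$

Define

$$N_\eta(r)=(1+\eta)N((1-\eta)r),\qquad\mathcal I(N)=\sup_{P\in\mathcal P_0}\int_0^{r_0}e^{-N(r)I_P(r)}\frac{dr}r .$$

**Theorem 3.3** (Main Result)**.** *For each $\eta\in(0,1/2)$ there are $\gamma>0$ and $a=a(\eta,\Phi)>0$ such that the following hold for all $\delta,r_0\le a$ and every profile $N$.*

*(a) If $N$ is attainable at level $\delta$, then $\mathcal I(N_\eta)\le\delta$.*

*(b) Suppose the model is regular, $N$ is nonincreasing and $\mathcal I(N)\le\delta$. Then there are intervals $\mathrm{CS}_n$, computed from the first $n$ observations, such that for all $P\in\mathcal P$ and $r\le r_0$,*

$$\mathbb P_P(\mu_P\in\mathrm{CS}_n\text{ for all }n)\ge1-\delta,\qquad\mathbb E_P\min\{n:\mathrm{CS}_n\subset(\mu_P-r,\mu_P+r)\}\le N_\eta(r).$$

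*In particular, $N_\eta$ is attained by the power-one test that stops when $\mathrm{CS}_n\subset(0,\infty)$.*

*(c) Suppose only that $N$ is nonincreasing and $\mathcal I(N)\le\delta$. Then under every $P\in\mathcal P$, with probability at least $1-\delta$,*

$$|\widehat\mu_n-\mu_P|\le r\quad\text{for all }r\le r_0\text{ and all powers of two }n\ge CN_\eta(r).$$

Parts (a) and (b) describe all attainable nonincreasing profiles, up to the slack $\eta$. The estimator in (c) depends on neither $\delta$ nor $N$, so it follows every attainable profile up to constants.

**Remark 1.** All our lower bounds remain true if the second line of (5) is replaced by $\mathbb P_P(\mathcal R,\ \tau\le N(\mu_P))\ge1-\delta$. Thus (a) is also a converse to (c), up to constants.

### 3.1. Comparison with known bounds

A union bound over worst-case tests leads to the condition $\int\sup_Pe^{-N(r)I_P(r)}\,dr/r\le\delta$. Theorem 3.3 moves the supremum outside the integral and shows that nothing further can be gained.

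If one law satisfies $I_P(r)\le CI(r)$ for all small $r$, the two conditions agree up to constants. This corresponds to the situation in Agrawal, Ram and Ramdas (2026), and it forces an iterated logarithm.

## 4. The Price for a Single Moment

Let $\Phi=\{\phi\}$ with $\phi(1)=1$, and suppose $\phi(x)/x^{1+\varepsilon}$ is nondecreasing on $[1,\infty)$ for some $\varepsilon>0$. For $r\le4$, define the truncation level $M(r)\ge1$ and the *effective variance* $v(r)$ by

$$\frac{\phi(M(r))}{M(r)}=\frac4r,\qquad v(r)=\max_{1\le x\le M(r)}\frac{x^2}{\phi(x)}.$$

The function $v$ is nonincreasing and at least $1$. Divide the accuracies into the intervals $B_j=\{r\le r_0:2^j\le v(r)<2^{j+1}\}$, which we call blocks, and put

$$\mathcal J(N)=\sup_{j\ge0}\int_{B_j}e^{-N(r)I(r)}\frac{dr}r .$$

**Theorem 4.1.** *For $r\le1$ we have $c\,r^2/v(r)\le I(r)\le C\,r^2/v(r)$, and the model is regular. Theorem 3.3 holds with $\mathcal J$ in place of $\mathcal I$.*

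The whole error budget $\delta$ can therefore be spent again each time the effective variance doubles. To make this explicit, let

$$r^+=\sup\{\rho\le1:v(\rho)\ge v(r)/2\},\qquad W(r)=\log(r^+/r).$$

Since $r^+$ is nondecreasing in $r$, we have $W(tr)\le W(r)+\log(1/t)$ for $t\le1$.

**Corollary 4.2.** *Fix $\eta\in(0,1/2)$ and let $\delta,r_0$ be small enough. Then the profile*

$$(1+\eta)\,\frac{\log(1/\delta)+\log(1+W(r))}{I(r)}$$

*is attainable at level $\delta$. If $W$ is unbounded, the profile $\big[A+(1-\eta)\log(1+W(r))\big]/I(r)$ is not attainable for any constant $A$.*

In particular, Wald's benchmark $\log(1/\delta)/I(r)$ is attainable up to a constant factor if and only if $W$ is bounded. In that case the factor is $1+o(1)$. Direct evaluation of $W$ gives the following prices as $r\to0$.

| $\phi(x)$ for large $x$ | $\log(1+W(r))$ |
|---|---|
| $x^2$, or faster growth | $\sim\log\log(1/r)$ |
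| $x^2/(\log x)^b$, $\ b>0$ | $\sim\log\log(1/r)$ |
| $x^2\exp(-(\log x)^b)$, $\ 0<b<1$ | $\sim(1-b)\log\log(1/r)$ |
| $x^{2-1/\log\log x}$ | $\sim\log\log\log(1/r)$ |
| $x^{1+\varepsilon}$, $\ 0<\varepsilon<1$ | bounded |

### 4.1. Comparison with a tail bound

The fixed-sample rate does not determine the sequential price. For $0<\varepsilon<1$, let $\Phi$ consist of the functions $c\,t^\varepsilon(x-t)_+$ with $t>0$ rational, where $c$ is fixed by the normalization. Up to scale, this is the assumption $\mathbb P(|X-\mu|>t)\le t^{-1-\varepsilon}$.

**Proposition 4.3.** *This model is regular, and some $P\in\mathcal P_0$ satisfies $I_P(r)\asymp I(r)\asymp r^{(1+\varepsilon)/\varepsilon}$ as $r\to0$.*

So $I(r)$ has the same order as in the last row of the table, but by Theorem 3.3 the price is of order $\log\log(1/r)$.

## 5. Adapting to an Unknown Moment Function

Algorithm 1 uses $\Phi$. For a single constraint, the point estimate can dispense with it. Let $k=\lceil\log(8/\delta)\rceil$, and let $T_n$ be the mean of the first $n$ observations after the $k$ smallest and the $k$ largest are deleted. See Lugosi and Mendelson (2021) for the fixed-sample theory of trimmed means.

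**Theorem 5.1.** *Let $\delta\le1/100$ and $r_0\le1$. Let $\Phi=\{\phi\}$ for any convex $\phi\ge0$ with $\phi(0)=0$ and $\phi(1)=1$. Let $N$ be nonincreasing with $\mathcal I(N)\le\delta$. Then under every $P\in\mathcal P$, with probability at least $1-\delta$,*

$$|T_n-\mu_P|\le1600\,r\quad\text{for all }r\le r_0/2\text{ and all powers of two }n\ge8N(r).$$

The estimator is affine equivariant, so it needs neither $\phi$ nor the size of the moment. It can be maintained by storing $2k$ observations and a running sum.

## 6. Application: Best Arm Identification with Fixed Confidence

Consider $K$ arms in the model of Section 4, with a unique best arm and gaps $\Delta_i\le1$. At each power of two $n$, bring every surviving arm to $n$ pulls and run Algorithm 1.

Let $\rho_n$ be the radius that Theorem 3.3(c) provides at level $\delta/K$ for the profile $\widetilde N$ in the proof of Corollary 4.2. Discard each arm whose estimate is more than $2\rho_n$ below the largest.

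**Corollary 6.1.** *For small $\delta$, with probability at least $1-\delta$, this procedure returns the best arm after*

$$O\Big(\sum_{i:\Delta_i>0}\frac{v(\Delta_i)}{\Delta_i^2}\Big[\log\frac K\delta+\log(1+W(\Delta_i))\Big]\Big)$$

*pulls. If $W$ is unbounded, no algorithm satisfies this bound without its last term, even for $K=2$.*

For $\phi(x)=x^{1+\varepsilon}$ with $\varepsilon<1$, the bound is $O(\sum_i\Delta_i^{-(1+\varepsilon)/\varepsilon}\log(K/\delta))$. This order was stated by Yu et al. (2018) and regarded as impossible by Bhatt et al. (2022a, Section 7.1). By Proposition 4.3, it is indeed impossible under the corresponding tail bound.

## 7. Conclusion & Future Work

One integral test governs sequential mean estimation under convex moment constraints, and the iterated logarithm is one of its possible outcomes. Three questions remain open here. The exact constant is proved only for regular models. The constants in the deterministic bounds of Theorems 3.3(c) and 5.1 are not sharp. Finally, our profiles are worst-case over laws with a given mean, and we do not characterize budgets that depend on the whole law.

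## A. Proofs

Throughout, $L=\log(1/\delta)$. The estimators are translation equivariant, so we take $\mu_P=0$ in the upper bounds. The class $\mathcal P_0$ is closed under reflection and under $P\mapsto P^s$ for $s\ge1$.

**Proof of Lemma 3.1**

Dividing the observations by $s$, we may take $s=1$. Let $A$ be the event in question, and assume $\mathbb P(A)>0$. On $A$, let $S$ be the first qualifying subsample in a fixed ordering of the index sets. With $\widehat P_n$ the empirical law of the full sample, put

$$R=\mathbb E[\widehat P_n\mid A],\qquad\bar S=\mathbb E[S\mid A],\qquad\lambda=k/n.$$

Then $R\ge(1-\lambda)\bar S$, $\|X\|_{\bar S}\le1$ and $\mu_{\bar S}\ge r/(1-\gamma)^2$.

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Together with convexity, this gives Csiszár's inequality

$$-\log\mathbb P(A)=\mathrm{KL}\big(P^{\otimes n}(\cdot\mid A)\,\big\|\,P^{\otimes n}\big)\ge n\,\mathrm{KL}(R\|P).\tag{6}$$

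Let $f=dR/dP$ and $g=(1-\lambda)\,d\bar S/dP$, so that $g\le f$ and $\int(f-g)\,dP=\lambda$. Let $H(y)=y\log y-y+1\ge0$ and $q=(1-\gamma)g+\gamma$. The function $H$ is convex, $H(1)=0$, and $H'\ge\log\gamma$ on $[\gamma,\infty)$. Therefore

$$H(q)\le H\big((1-\gamma)f+\gamma\big)+(1-\gamma)(f-g)\log\tfrac1\gamma\le(1-\gamma)\Big[H(f)+(f-g)\log\tfrac1\gamma\Big].$$

Put $z=\int q\,dP=1-(1-\gamma)\lambda\ge1-\gamma$ and $dQ=(q/z)\,dP$. Since $\int H(q)\,dP=z\,\mathrm{KL}(Q\|P)+H(z)$, we obtain

$$\mathrm{KL}(Q\|P)\le\mathrm{KL}(R\|P)+\lambda\log(1/\gamma).$$

The law $Q$ is a mixture of $\bar S$ and $P$, with weight $(1-\gamma)(1-\lambda)/z\ge(1-\gamma)^2$ on $\bar S$. Hence $\|X\|_Q\le1$ and $\mu_Q\ge r$, so $\mathrm{KL}(Q\|P)\ge I_P(r)$. Substituting in (6) proves the lemma. □

**Proof of Proposition 3.2**

*Step 1: few deletions suffice.* Let $k\le\gamma n/3$ be an integer. Delete the $k$ observations of largest absolute value, leaving a run $S_k$. We claim that $\|X\|_{S_k}\le1+\gamma$ with probability at least $1-Ce^{-ck}$.

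Let $F(y)=P(|X|>y)$. By the quantile transform, we may assume that $|X_i|>y$ exactly when $U_i<F(y)$, where the $U_i$ are i.i.d. uniform. With $b=1+\gamma/2$, the binomial Chernoff bound gives $\mathbb P(U_{(j)}\le j/(bn))\le e^{-cj}$. So with probability at least $1-Ce^{-ck}$, we have $U_{(j)}>j/(bn)$ for all $j>k$.

On this event, if $j>k$ observations exceed $y$ in absolute value, then $j<bnF(y)$. If at most $k$ do, they are all deleted. Hence

$$S_k(|X|>y)\le\frac{bn}{n-k}F(y)\le(1+\gamma)F(y),$$

and (N3) proves the claim.

*Step 2: centering.* Choose $\lambda\in(0,\gamma/3]$ with $\lambda\log(1/\gamma)\le I(\gamma/10)/2$. Let $G$ be the event that every subsample $S$ of size at least $(1-\lambda)n$ with $\|X\|_S\le5$ has $|\mu_S|<\gamma$. Lemma 3.1 with $s=5$, applied to both signs, gives

$$\mathbb P(G^c)\le2e^{-nI(\gamma/10)/2}.$$

For an integer $k\le\lambda n$, let $G_k=G\cap\{\|X\|_{S_k}\le1+\gamma\}$. On $G_k$ the run $S_k$ is admissible, so $\widehat k_n\le k$. This proves (2) for $k\le\lambda n$. Since $\widehat k_n<n$, adjusting the constants extends it to all $k$.

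*Step 3: deviations.* Let $m=\lfloor\lambda n\rfloor$, so that $\mathbb P(G_m^c)\le Ce^{-cn}$. On $G_m$, the runs $S_m$ and $\widehat S_n$ share at least $(1-2\lambda)n$ observations. Sum the inequality $|\widehat\mu_n|\le|X_i|+|X_i-\widehat\mu_n|$ over these and use (N1). This gives $(1-2\lambda)|\widehat\mu_n|\le2+3\gamma$, so $|\widehat\mu_n|\le3$ and $\|X\|_{\widehat S_n}\le5$.

The definition of $G$ now yields $|\widehat\mu_n|<\gamma$, and hence $\|X\|_{\widehat S_n}\le1+3\gamma$. Lemma 3.1, with $s=1+3\gamma$ and $\min\{k,m\}$ deletions, gives (3).

For (4), add (2) and (3) with $k=n\min\{1,I_{P'}(r)\}/(2\log(1/\gamma))$. The lower tail is handled identically. □

**Proof of Theorem 3.3**

*Part (a).* Let $\gamma\in(0,1)$ be arbitrary, and let $r_0\le\eta$ and $s=1/(1-\eta)$. Fix $P\in\mathcal P_0$.

For small $t>0$, the mixture of $P^s$ with mass $t$ at $-1/s$ belongs to $\mathcal P$ and has negative mean. Letting $t\to0$ shows that $\mathbb P_{P^s}(\mathcal R,\ \tau\le n)\le\delta$ for each $n$. Hence $\mathbb P_{P^s}(\mathcal R)\le\delta$.

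Fix $r\le r_0$ with $I_P(r)<\infty$. Choose $Q$ with $\|X\|_Q\le1$, $\mu_Q=r$ and

$$I_P(r)\le d:=\mathrm{KL}(Q\|P)\le(1+\gamma)I_P(r).$$

The mean can be made exactly $r$ by mixing with $P$. Then $Q^s\in\mathcal P$, and its mean is $(1-\eta)r$. Put $x=d\,N((1-\eta)r)$.

Let $\sigma$ be a stopping time, and let $A\subset\{\sigma<\infty\}$ be determined at time $\sigma$. Wald's identity and data processing give

$$d\,\mathbb E_{Q^s}\sigma\ge\mathbb P_{Q^s}(A)\log\frac1{\mathbb P_{P^s}(A)}-\log2.\tag{7}$$

Taking $\sigma=\tau$ and $A=\mathcal R$ gives $x\ge L-2$. Taking the infimum over $Q$ and $P$ gives Wald's bound

$$N((1-\eta)r)\,I(r)\ge L-2.\tag{8}$$

Taking $\sigma=\min\{\tau,\lfloor1/d\rfloor\}$ in (7) gives $\mathbb P_{Q^s}(\mathcal R,\ \tau d\le1)\le2/L$. Markov's inequality gives $\mathbb P_{Q^s}(\tau d>x^2)\le1/x$. So the event

$$A_r=\mathcal R\cap\{1<\tau d\le x^2\}$$

has $Q^s$-probability at least $1-\delta-2/L-1/(L-2)$.

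Apply (7) to $A_r$. If $\delta$ is small in terms of $\gamma$, then $\mathbb P_{P^s}(A_r)\ge2x^2e^{-(1+\gamma)x}$. Consequently,

$$2e^{-(1+\gamma)^2N((1-\eta)r)I_P(r)}\le\frac{\mathbb P_{P^s}(A_r)}{x^2}\le\mathbb E_{P^s}\Big[\mathbf 1_{\mathcal R}\,\frac{\mathbf 1\{\tau I_P(r)>1/2\}}{\tau I_P(r)}\Big].\tag{9}$$

If $tI_P(\rho)>1/2$, then $tI_P(r)\ge r/(2\rho)$ for all $r\ge\rho$. It follows that for every $t>0$,

$$\int_0^{r_0}\frac{\mathbf 1\{tI_P(r)>1/2\}}{tI_P(r)}\,\frac{dr}r\le2.$$

Integrating (9) therefore gives

$$\int_0^{r_0}e^{-(1+\gamma)^2N((1-\eta)r)I_P(r)}\,\frac{dr}r\le\delta.\tag{10}$$

The choice $\gamma=\eta/10$ proves (a).

For Remark 1, use $\sigma=\min\{\tau,\lfloor x/d\rfloor\}$ in place of $\tau$ in (7), and intersect the events with $\{\tau d\le x\}$. The Markov step is then unnecessary.

*Part (b).* Take $\gamma=\eta/10$, and put $r_i=r_0e^{-i\gamma}$ and $n_i=N(r_{i+1})$ for $i\ge0$. On $[r_{i+1},r_i]$ we have $N(r)I_P(r)\le n_iI_P(r_i)$. So for every $P\in\mathcal P_0$,

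$$\sum_ie^{-n_iI_P(r_i)}\le\delta/\gamma.\tag{11}$$

With $L'=\log(\gamma/\delta)$, this implies $n_iI(r_i)\ge L'$ and $n_i\ge L'/r_i^2$.

Put $m_i=\lceil(1+\gamma)n_i\rceil$ and $k_j=\gamma2^jL'/(2\log(1/\gamma))$. For each $i,j\ge0$, at time $n=2^jm_i$, *issue* the interval $[\widehat\mu_n-\beta r_i,\widehat\mu_n+\beta r_i]$ if $\widehat k_n\le k_j$. Let $\mathrm{CS}_n$ be the intersection of all intervals issued by time $n$.

*Coverage.* By (3), the probability that interval $(i,j)$ is issued and lies above $0$ is at most

$$e^{-\gamma2^jL'/2}\,e^{-n_iI_{P'}(r_i)}+C\exp(-c2^jL'/r_i^2).$$

By (11), the first terms sum over $i,j$ to at most $C\delta e^{-\gamma L'/2}$. If $r_0$ is so small that $c/r_0^2\ge2$, the second terms sum to at most $C\delta^2$. The same bounds hold for intervals below $0$. For small $\delta$ the total is at most $\delta$.

*Expected time.* Given $r\le r_0$, take the least $i$ with $(1+\gamma)\beta r_i\le r$. Then $i\ge1$ and

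$$r_{i+1}\ge\frac{re^{-2\gamma}}{(1+\gamma)\beta}\ge(1-\eta)r.$$

Interval $(i,j)$ is issued and lies in $(-r,r)$ unless $\widehat k_n>k_j$ or $|\widehat\mu_n|\ge\beta\gamma r_i$. Regularity gives $I(\gamma r_i)\ge cI(r_i)$. So by (2) and (4), this failure has probability at most $Ce^{-c2^jL'}$. For small $\delta$, the expected time in (b) is therefore at most

$$m_i\Big(1+C\sum_{j\ge0}2^je^{-c2^jL'}\Big)\le(1+\gamma)(1+2\gamma)\,n_i\le N_\eta(r).$$

*Part (c).* Use the same grid, and let $c$ be the constant in (4). The probability that $\widehat\mu_n\ge\beta r_i$ for some $i$ and some power of two $n\ge2n_i/c$ is at most

$$C\sum_{i,j\ge0}\Big(e^{-2^{j+1}n_iI_{P'}(r_i)}+e^{-2^{j+1}n_i}\Big)\le C\delta^2.$$

Here we used (11) and $n_i\ge L'/r_i^2$. The lower tail is the same. For each $r$, choose $i$ as in part (b). □

**Proof of Theorem 4.1**

*Step 1: one law cannot be hard on many blocks.* For $P\in\mathcal P_0$, put

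$$\kappa_j=2^{-j-4}\,\mathbb E_P\big[X^2;\ X^2<2^{j+1}\max\{1,\phi(|X|)\}\big].$$

Summing a geometric series inside the expectation gives

$$\sum_{j\ge0}\kappa_j\le\tfrac14\,\mathbb E_P\max\{1,\phi(|X|)\}\le\tfrac12.\tag{12}$$

We claim that for $r\le1$ with $2^j\le v(r)<2^{j+1}$,

$$I_P(r)\ge\frac{r^2}{80\,v(r)}\log\frac1{\kappa_j}.\tag{13}$$

Write $M=M(r)$, $v=v(r)$ and $Y=X\mathbf 1\{|X|\le M\}$. Let $Q$ satisfy $\|X\|_Q\le1$ and $\mu_Q\ge r$. Since $x\le r\phi(x)/4$ for $x>M$, we have $\mathbb E_QY-\mathbb E_PY\ge r/2$. The definitions also give $\mathbb E_PY^2\le16v\kappa_j$ and $v\ge rM/4$.

For $\theta>0$, the variational formula for relative entropy gives

$$\mathrm{KL}(Q\|P)\ge\theta\,\mathbb E_QY-\log\mathbb E_Pe^{\theta Y}\ge\frac{\theta r}2-\frac{\theta^2}2e^{\theta M}\,\mathbb E_PY^2.\tag{14}$$

Take $\theta=tr/(16v)$, so that $\theta M\le t/4$. The right side of (14) is then at least $(\theta r/2)(1-te^{t/4}\kappa_j)$. For $t=\frac45\log(1/\kappa_j)$ we have $te^{t/4}\kappa_j=te^{-t}\le1/2$, which gives (13). If $\kappa_j=0$, let $t\to\infty$.

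*Step 2: the order of $I$.* By (12) and (13), $I(r)\ge cr^2/v(r)$.

For the upper bound, choose $x\in[1,M(4r)]$ with $x^2/\phi(x)=v(4r)$. Let $P$ put mass $1/(2\phi(x))$ at each of $\pm x$ and the rest at $0$. Multiply the two masses by $1\pm h$, where $h=r\phi(x)/x\le1$. The resulting law has mean $r$ and the same moment. Its $\chi^2$ divergence from $P$ is $h^2/\phi(x)$, so $I(r)\le r^2/v(4r)$.

The growth assumption gives $M(r)\le4^{1/\varepsilon}M(4r)$. Since $x/\phi(x)$ is nonincreasing, it follows that

$$v(r)\le4^{1/\varepsilon}v(4r).\tag{15}$$

This proves both $I(r)\asymp r^2/v(r)$ and regularity.

*Step 3: sufficiency.* Let $N$ be nonincreasing with $\mathcal J(N)\le\delta$. Put $\zeta=\eta/3$ and $y(r)=N((1-\zeta)r)I(r)$.

By (15), the interval $[(1-\zeta)r,r]$ meets at most $C$ blocks. On it, $NI\le y(r)$. Hence $\zeta e^{-y(r)}\le C\delta$, so $y$ is uniformly large when $\delta$ is small.

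Steps 1 and 2 give $I_P(r)\ge cI(r)\log(1/\kappa_j)$ on $B_j$. For small $\delta$ and $r\in B_j$, we therefore have

$$N_\zeta(r)I_P(r)\ge N(r)I(r)+\zeta y(r)\frac{I_P(r)}{I(r)}\ge N(r)I(r)+\log\frac1{\kappa_j}.$$

Integrating over each block and using (12) gives $\mathcal I(N_\zeta)\le\delta$. Now apply Theorem 3.3(b) and (c) with slack $\zeta$, noting that $(N_\zeta)_\zeta\le N_\eta$.

*Step 4: a hard law stays hard at the quadratic rate.* Let $\gamma$ be small and $\rho\le\gamma$. We construct $\widetilde P\in\mathcal P_0$ such that

$$I_{\widetilde P}(r)\le(1+O(\gamma))\,(r/\rho)^2\,I(\rho)\quad\text{for all }r\le\gamma\rho,\tag{16}$$

with an absolute implied constant.

Choose $P\in\mathcal P_0$ and $Q$ with $\|X\|_Q\le1$, $\mu_Q=\rho$ and $\mathrm{KL}(Q\|P)\le(1+\gamma)I(\rho)$. Let $f=dQ/dP$, $P_t=(1-t)P+tQ$ and

$$F(t)=\int\frac{(f-1)^2}{1-t+tf}\,dP.$$

Taylor's formula gives $\mathrm{KL}(P_b\|P_a)=\int_a^b(b-t)F(t)\,dt$ for $0\le a<b\le1$. Since $F$ is convex, Jensen's inequality gives $\mathrm{KL}(Q\|P)\ge F(1/3)/2$. Also $P_t\ge(1-3u/2)P_{1/3}$ for $t\in[1/3,1/3+u]$. Hence

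$$\mathrm{KL}(P_{1/3+u}\|P_{1/3})\le\frac{u^2}{1-3u/2}\,\mathrm{KL}(Q\|P).$$

The map $x\mapsto(x-\rho/3)/(1+\rho)$ sends $P_{1/3}$ to a law $\widetilde P\in\mathcal P_0$. It sends $P_{1/3+u}$ to a law of norm at most $1$ and mean $u\rho/(1+\rho)$. Taking $u=(1+\rho)r/\rho$ proves (16).

*Step 5: necessity.* Let $N$ be attainable, let $r_0\le\gamma$, and now put $y(r)=N((1-\eta)r)I(r)$. By Step 2, each block splits into at most $C$ Borel sets on which $I(r)/r^2$ varies by a factor of at most $1+\gamma$. For one such set $E$, pick $\rho\in E$ with $\rho\ge\frac12\sup E$.

On $E\cap(0,\gamma\rho]$, (16) gives $I_{\widetilde P}\le(1+O(\gamma))I$, and we apply (10) to $\widetilde P$. The rest of $E$ has $dr/r$-measure at most $\log(2/\gamma)$, and there we apply (8). Together these give

$$\int_{B_j}e^{-(1+O(\gamma))y(r)}\,\frac{dr}r\le C\delta.$$

Choose $\gamma$ so that the $O(\gamma)$ term is at most $\eta/2$. Using (8) once more,

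$$\mathcal J(N_\eta)\le C\delta\,e^{-\eta(L-2)/2}\le\delta$$

for small $\delta$. □

**Proof of Corollary 4.2**

*Upper bound.* For small $\gamma$, put

$$\ell(r)=(1+\gamma)\big(L+\log(1+W(r))\big),\qquad\widetilde N(r)=\inf_{\rho\le r}\frac{\ell(\rho)}{I(\rho)}.$$

This profile is nonincreasing, and $\widetilde N(r)I(r)\ge\inf_{\rho\le r}\ell(\rho)\,r/\rho$.

Let $r$ lie in a block with endpoints $a<b$, and let $\rho\le r$. If $\rho$ is in the same block, then $W(\rho)\ge\log(b/r)$. Otherwise $r/\rho\ge r/a$. Hence

$$e^{-\widetilde N(r)I(r)}\le\delta^{1+\gamma}\big(1+\log(b/r)\big)^{-1-\gamma}+e^{-(1+\gamma)Lr/a},$$

where the last term is absent if $a=0$. Integration gives $\mathcal J(\widetilde N)\le(1+1/\gamma)\delta^{1+\gamma}\le\delta$ for small $\delta$.

By Theorem 4.1, $\widetilde N_\gamma$ is attainable. By (1) and the bound on $W(tr)$, it is at most the stated profile when $\gamma$ is small.

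*Lower bound.* Suppose $W$ is unbounded and the second profile $N$ is attainable. For small $\gamma$, (1) gives a constant $A'$ with

$$N_\gamma(\rho)I(\rho)\le A'+(1-\eta/2)\log(2+W(\rho)).$$

Since $W(\rho)\le\log(1/\rho)$, there are points $r$ with $w=W(r)$ arbitrarily large and $W\le2w$ on $[r,1]$. The interval $[r,r^+]$ meets at most two blocks. So Theorem 4.1 gives

$$2\delta\ge\big(w-\log(1/r_0)\big)\,e^{-A'}(2+2w)^{-(1-\eta/2)}.$$

The right side tends to infinity with $w$, a contradiction. □

**Proof of Proposition 4.3**

If $\|X\|\le1$, then $\mathbb P(|X|>t)\le Ct^{-1-\varepsilon}$. Hence

$$\mathbb E[|X|;|X|>M]\le CM^{-\varepsilon},\qquad\mathbb E[X^2;|X|\le M]\le CM^{1-\varepsilon}.$$

Take $M$ to be a large multiple of $r^{-1/\varepsilon}$, and take $\theta=1/M$. The argument for (14) then gives $I(r)\ge cr^{(1+\varepsilon)/\varepsilon}$.

For small $t_0$, the symmetric law with $P(|X|>t)=(t_0/t)^{1+\varepsilon}$ for $t\ge t_0$ belongs to $\mathcal P_0$. Reflect its mass below $-M$ to the positive axis. This preserves the law of $|X|$, produces a mean proportional to $M^{-\varepsilon}$, and costs relative entropy $(t_0/M)^{1+\varepsilon}\log2$. Thus $I_P(r)\le Cr^{(1+\varepsilon)/\varepsilon}$ for all small $r$. Regularity follows. □

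**Proof of Theorem 5.1**

Let $Z_i=\phi(|X_i|)$, so that $\mathbb EZ_i\le1$. For a power of two $n\ge4k$, put $a_n=50n/k$ and $Y_i=\min\{1,Z_i/a_n\}$.

Suppose $\sum_{i\le n}Y_i<k$. Then fewer than $k$ observations have $Z_i\ge a_n$, and all of them are trimmed. The remaining $Z_i$ sum to at most $50n$. Since at least $n/2$ observations remain, the trimmed sample $S$ satisfies $\|X\|_S\le100$.

We have $n\,\mathbb EY_1\le k/50$ and $n\,\mathbb EY_1^2=k\omega_n/50$, where

$$\omega_n=\mathbb E\big[Z_1\min\{Z_1/a_n,\,a_n/Z_1\}\big]\le1.$$

Summing two geometric series gives $\sum_n\omega_n\le4$ over the powers of two.

For independent centered variables bounded above by $1$ with total variance $\sigma^2$, Bennett's inequality bounds the probability that their sum reaches $t$ by $(e\sigma^2/t)^t$. With $t=k/2$,

$$\mathbb P\Big(\sum_{i\le n}Y_i\ge k\Big)\le(e\omega_n/25)^{k/2}\le\omega_ne^{-k}.$$

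So with probability at least $1-\delta/2$, we have $\|X\|_S\le100$ at all these times.

Let $r_i=2^{-i}r_0$ and $n_i=N(r_{i+1})$. As in (11), $\sum_ie^{-n_iI_P(r_i)}\le2\delta$ for all $P\in\mathcal P_0$. In particular, $8n_i\ge8\log(1/(2\delta))\ge4k$.

Apply Lemma 3.1 with $s=100$, $\gamma=1/2$ and $2k$ deletions. The probability that $\|X\|_S\le100$ and $|T_n|\ge400r_i$, for some $i$ and some power of two $n\ge8n_i$, is at most

$$2\cdot4^k\sum_{j\ge0}(2\delta)^{8\cdot2^j}\le\delta/2.$$

Given $r\le r_0/2$, choose $i$ with $r\le r_{i+1}<2r$. Then $n_i\le N(r)$ and $400r_i\le1600r$. □

**Proof of Corollary 6.1**

With probability at least $1-\delta$, every estimate is within $\rho_n$ of its mean at every phase. On this event the best arm survives, and arm $i$ is discarded once $4\rho_n<\Delta_i$. This takes $O(\widetilde N(c\Delta_i))$ pulls of arm $i$, with $\widetilde N$ taken at level $\delta/K$.

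Theorem 4.1, (15) and $W(c\Delta_i)\le W(\Delta_i)+\log(1/c)$ turn this into the stated summand. The best arm is pulled no more often than the last arm discarded.

For the lower bound, let the second arm be identically $0$. A two-armed algorithm is then a test in the sense of Remark 1. A bound without the last term would make a profile $A/I(r)$ attainable in that sense, contradicting Corollary 4.2. □
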